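\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Freezing or Creeping in the Pursuer--Evader Model]{Freezing or Creeping in the Connected Pursuer--Evader Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\calclayout

\begin{document}

\begin{abstract}
In the nonsmooth pursuer--evader model of Shim and Ahn, one group of pursuers tracks its evaders in finite time while another group fails. Their theorem requires that the flocking kernel not connect the two groups. We study what happens when it does. We keep their homogeneous tracking law with a common velocity exponent $\alpha\in(0,1)$, and consider solutions that obey their distance bounds. We assume that each failing pair has a single rest distance, where the restoring force vanishes to order $\theta$. If $\theta<\alpha$, the relative motion freezes in finite time. If $\theta\geq\alpha$, each solution either freezes or creeps forever. In the second case every successful pursuer bears, to leading order, an equal share of the total restoring force on the failing ones. Suppose in addition that the number of failing pursuers is at most the space dimension, or that their stiffnesses avoid a null set. Then, for a proportion of initial data that tends to one at low energy, no pursuer tracks in finite time. For $\theta=1$ the tracking errors from these data have exact order $t^{-(2-\alpha)/(1-\alpha)}$, however weak the coupling, whereas the corresponding smooth model converges exponentially.
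\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A team that chases several targets may catch only some of them. One drone settles over its vehicle, while another is held at a distance by a more agile one. If the drones also try to fly together, the second keeps acting on the first, and a guarantee given for the first drone alone may no longer apply.

Finite-time guarantees are usually obtained by replacing linear feedback with fractional powers. This has been done for double integrators \cite{B-B}, for infinite Cucker--Smale ensembles \cite{H-W-Z}, and for inertial optimization dynamics \cite{Shi}. Shim and Ahn \cite{S-A} did it for a population of pursuer--evader pairs split into a successful group $\cN_1$ and a failing group $\cN_2$. They prove asymptotic tracking for $\cN_1$ with any continuous nonnegative flocking kernel. For finite-time tracking, however, they restrict the support of the kernel so that the two groups never interact. This excludes every positive kernel, including the classical Cucker--Smale weights, and leads to the following question:

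\begin{quote}
``If the failing pursuers remain connected to the successful ones, do the latter still track their evaders in finite time? If they do not, how large is the remaining error?''
\end{quote}

To state the model, we write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell^p$-norm, and we let $\sig_a(z)$ be the vector with components $\operatorname{sgn}(z_k)|z_k|^a$. Let $x_i,v_i\in\bbr^d$ be the position and velocity of the $i$-th pursuer \emph{relative to} the $i$-th evader. These are the variables $\hat x_i,\hat v_i$ of \cite{S-A}. For $i\in[N]:=\{1,\dots,N\}$ they satisfy the closed system
\begin{equation}\label{model}
\begin{cases}
\dot x_i=v_i,\\[1mm]
\displaystyle \dot v_i=\frac{\kappa_f}{N}\sum_{l=1}^N\phi_f(\|x_i-x_l\|_p)\sig_{\alpha_1}(v_l-v_i)\\[4mm]
\qquad\ -(\gamma_i-\gamma_i^*)\sig_{\alpha_2}(v_i)-\psi_i(\|x_i\|_p^p)\sig_{\alpha_3}(x_i),
\end{cases}
\qquad p:=1+\alpha_3.
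\end{equation}
Here $\phi_f$ is the flocking kernel, $\gamma_i$ and $\gamma_i^*$ are the velocity gains of the pursuer and the evader, and $\psi_i=\kappa_{r,i}\phi_{r,i}-\kappa_{c,i}\phi_{c,i}$ is attraction minus repulsion. Solutions are of class $C^1$, and uniqueness is never assumed.

\begin{definition}\label{D1.1}
Let $(x,v)$ be a global solution of \eqref{model}.
\begin{enumerate}
\item The $i$-th pursuer \emph{tracks in finite time} if $x_i(t)=0$ for all large $t$.
\item The solution \emph{freezes} if it is constant for all large $t$.
\item The solution \emph{creeps} if it converges as $t\to\infty$ but does not freeze.
\end{enumerate}
\end{definition}

The mechanism is suggested by the scalar oscillator
\begin{equation}\label{scalar}
\ddot z+\sig_\alpha(\dot z)+z=0,\qquad 0<\alpha<1.
\end{equation}
Two of its orbits reach the origin in finite time. On the others, inertia becomes negligible and $|z|$ decays like $t^{-\alpha/(1-\alpha)}$ \cite{D-L,A-D,V}. A failing pair near its rest distance resembles \eqref{scalar}, with the friction supplied by flocking. The reaction to this friction acts on the successful pursuers and pulls them off their evaders.

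Our results hold under the framework $(\cH)$ of Section~\ref{sec:3.1}, for solutions that obey the distance bounds of \cite{S-A}. In this framework $\alpha_1=\alpha_2=\alpha$, the successful group uses the homogeneous law of \cite{S-A}, and the two groups are connected. Each failing pair $j$ has one rest distance, near which the restoring force is asymptotic to $k_j\sig_\theta$ of the displacement. A simple zero corresponds to $\theta=1$. The conclusions are reached in four steps.

\begin{itemize}
\item (Step A): For $\theta\geq\alpha$, every solution freezes or creeps. A creeping solution obeys an explicit first-order law, and to leading order the total restoring force on $\cN_2$ is divided equally among the members of $\cN_1$ (Theorem~\ref{T3.1}).

\item (Step B): Unless the limit belongs to a closed set of \emph{balanced} configurations, this total force does not cancel. No pursuer of a creeping solution then tracks in finite time, and for $\theta>\alpha$ (Theorem~\ref{T3.2})
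\[
|x_i(t)|\asymp t^{-\frac{\theta(2-\alpha)}{\theta-\alpha}}\qquad\text{for every }i\in\cN_1.
\]

\item (Step C): Let $\theta\geq\alpha$. If $|\cN_2|\leq d$, or if $(k_j)$ lies outside a null set, then Step B applies to all solutions from a set of initial data whose relative volume tends to one at low energy (Theorem~\ref{T3.3}). Nontrivial freezing solutions exist as well (Proposition~\ref{P3.1}).

\item (Step D): For $\theta<\alpha$, every solution freezes (Theorem~\ref{T3.4}). Under the condition on $|\cN_2|$ or $(k_j)$ in Step C, finite-time tracking therefore holds for all solutions if and only if $\theta<\alpha$.
\end{itemize}

Thus finite-time tracking in the connected model is decided by the force law of the pairs that fail. For simple zeros, the smooth model converges exponentially (Remark~\ref{R3.4}). On the data of Step C, the fractional powers that were introduced to speed up tracking therefore slow it down.

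Section~\ref{sec:2} collects some tools and reviews the closest earlier work. Section~\ref{sec:3} contains the framework and the proofs of Steps A--D. Section~\ref{sec:4} lists what remains open.

\section{Preliminaries}\label{sec:2}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$.

\subsection{Two elementary lemmas}\label{sec:2.1}
We use the following standard facts. The first follows by differentiating $G^{1-s}$. For the second, see \cite{K}.

\begin{lemma}\label{L2.1}
Let $0<s<1$, and let $G:[0,\infty)\to\bbr$ be differentiable, with $\dot G\leq-cG^s$ wherever $G>0$. Then $G(t)\leq0$ for all $t\geq\max\{G(0),0\}^{1-s}/(c(1-s))$.
\end{lemma}

\begin{lemma}[Barbalat]\label{L2.2}
If a $C^1$ function $z$ has a finite limit as $t\to\infty$ and $\dot z$ is uniformly continuous, then $\dot z\to0$. In particular, an integrable and uniformly continuous function on $[0,\infty)$ tends to zero.
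\end{lemma}

\subsection{An asymptotic invariance principle}\label{sec:2.2}
We will need a Lyapunov function that decreases only up to an error $o(1)$. The next lemma is a simple form of a principle from stochastic approximation \cite{Be}.

\begin{lemma}\label{L2.3}
Let $K\subset\bbr^n$ be compact. Let $I,D:K\to\bbr$ be continuous, with $D\geq0$ and $I(\{D=0\})$ finite. Suppose that $e:[0,\infty)\to K$ is Lipschitz, that $I\circ e$ is $C^1$, and that
\[
\frac{d}{d\tau}I(e(\tau))=-D(e(\tau))+o(1)\qquad\text{as }\tau\to\infty.
\]
Then $D(e(\tau))\to0$.
\end{lemma}

\begin{proof}
If $a\notin I(\{D=0\})$, then $D$ has a positive lower bound on $\{I=a\}$. For large $\tau$, the function $I\circ e$ can therefore cross the level $a$ only downward. No such $a$ lies strictly between its lower and upper limits, so $I\circ e$ converges. Hence $\int_\tau^{\tau+1}D(e)\to0$, and the claim follows from the uniform continuity of $D\circ e$.
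\end{proof}

The finiteness hypothesis will come from the following known result.

\begin{proposition}[\cite{W,vdD}]\label{P2.1}
A $C^1$ function on an open subset of $\bbr^n$ that is definable, with parameters, in the ordered field of real numbers with the exponential function has finitely many critical values.
\end{proposition}

Indeed, this structure is o-minimal \cite{W}. The critical set is thus a finite union of connected $C^1$ cells \cite[Chapter 7]{vdD}, and the function is constant on each of them. Real powers and logarithms are definable, and definability is preserved by algebraic operations, composition, and maximization over some of the variables.

\subsection{Previous results}\label{sec:2.3}
Under their conditions $(\cG1)$--$(\cG3)$ on the gains, the kernels and the initial energy, Shim and Ahn \cite[Proposition 3.1, Theorems 3.1 and 3.2]{S-A} find constants $U_i$ and $L_j>0$ such that every solution satisfies
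\begin{equation}\label{box}
\|x_i\|_p\leq U_i\quad(i\in\cN_1),\qquad L_j\leq\|x_j\|_p\leq U_j\quad(j\in\cN_2)
\end{equation}
at all times, and $(x_i,v_i)\to0$ for $i\in\cN_1$. Their Theorem 3.3 gives finite-time tracking under a further condition $(\cG4)$. It consists of one of four homogeneity assumptions and a separation assumption, which includes
\[
\operatorname{supp}\phi_f\subset\Big[0,\ \min_{j\in\cN_2}L_j-\max_{i\in\cN_1}U_i\Big].
\]
Exponential tracking in the earlier smooth model is reviewed in \cite[Section 2.3]{S-A}.

The alternative between stopping and slow decay for \eqref{scalar} is due to D\'iaz and Li\~n\'an \cite{D-L}, Amann and D\'iaz \cite{A-D}, and V\'azquez \cite{V}. These works rely on the phase plane. A slow--fast classification for systems with linear damping was given by Ghisi, Gobbino and Haraux \cite{G-G-H}. For systems with sublinear damping, Shi \cite[Theorem 3.2]{Shi} proves finite-time stability of an isolated minimum when the exponent of the restoring force is below that of the damping. He also shows by a scalar example that equality is not enough.

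System \eqref{model} combines two kinds of restoring force, one on each side of that threshold when $\theta\geq\alpha$. Its equilibria are not isolated for $d\geq2$, and its failing components are damped only through the network. We know of no earlier description of all solutions in this setting, nor of a lower bound for the components that would stop in finite time on their own.

\section{Tracking in the connected model}\label{sec:3}

\subsection{Sufficient framework}\label{sec:3.1}
Let $[N]=\cN_1\cup\cN_2$ be a partition into sets of sizes $N_1,N_2\geq1$. Fix constants $U_i>0$ and $0<L_j<U_j$, and let $\Omega\subset\bbr^{dN}$ be the compact set defined by \eqref{box}. A global solution is called \emph{admissible} if $x(t)\in\Omega$ for all $t\geq0$. The following framework $(\cH)$ is assumed throughout this section.

\begin{itemize}
\item $(\cH1)$ (Parameters): All kernels are continuous, $\phi_f\geq0$, $\kappa_f>0$, $\alpha_1=\alpha_2=\alpha\in(0,1)$, and $\alpha_3\in(0,1)$. Moreover, $\gamma_i>\gamma_i^*$ on $\cN_1$ and $\gamma_j=\gamma_j^*$ on $\cN_2$.

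\item $(\cH2)$ (Successful group): For $i\in\cN_1$ and $u\leq U_i^p$, we have $\psi_i(u)=\hat\psi_iu^\beta$, where $\hat\psi_i>0$, $\beta\geq0$, and
\[
\alpha_3+\beta p=q:=\frac{\alpha}{2-\alpha}.
\]

\item $(\cH3)$ (Failing group): For $j\in\cN_2$, the function $\rho\mapsto\psi_j(\rho^p)$ has exactly one zero $r_j$ in $[L_j,U_j]$, and $L_j<r_j<U_j$. There are $\theta>0$ and stiffnesses $k_j>0$ such that
\[
f_j(s):=(r_j+s)^{\alpha_3}\psi_j\big((r_j+s)^p\big)=k_j\sig_\theta(s)+o(|s|^\theta)\qquad\text{as }s\to0.
\]

\item $(\cH4)$ (Connection): For every $x\in\Omega$, each $j\in\cN_2$ is joined to $\cN_1$ by a path in the graph whose edges are the pairs $\{i,l\}$ with $\phi_f(\|x_i-x_l\|_p)>0$.
\end{itemize}

\begin{remark}\label{R3.1}
The exponents, gains and kernels $\psi_i$ in $(\cH1)$--$(\cH2)$ are those of \cite{S-A} in the first two alternatives of $(\cG4)$. The estimates recalled in Section~\ref{sec:2.3} provide admissibility. Condition $(\cH4)$ replaces the separation assumption and holds for every positive $\phi_f$. Condition $(\cH3)$ is additional. It holds with $\theta=1$ when $\psi_j$ is $C^1$ and has a single interior zero, with positive derivative. Multiplying $\kappa_{r,j}$ and $\kappa_{c,j}$ by a common factor multiplies $k_j$ by that factor and leaves $r_j$ unchanged.
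\end{remark}

\begin{remark}[An example]\label{R3.2}
Let $d=2$, $\cN_1=\{1,2\}$, $\cN_2=\{3\}$, $\alpha=\frac12$ and $\alpha_3=\frac13$. Take gains as in $(\cH1)$, and set
\[
\psi_1=\psi_2\equiv1,\qquad \psi_3(u)=1-u^{-2},\qquad \phi_f(u)=\frac1{1+u^2}.
\]
Then $(\cH)$ holds with $\beta=0$, $r_3=1$, $\theta=1$ and $k_3=\frac83$. The potential of the third pair is $\frac34(\rho^{4/3}+\rho^{-4/3}-2)$ with $\rho=\|x_3\|_p$. Since the energy does not increase, every solution with $x_3(0)\neq0$ is admissible for a suitable $\Omega$. For $\kappa_f=0$, the first two pursuers would always track in finite time \cite{B-B}. For every $\kappa_f>0$, we will see that $|x_1|\asymp|x_2|\asymp t^{-3}$ unless the whole system freezes, and that freezing is exceptional at low energy.
\end{remark}

We now rewrite \eqref{model}. For $z\in\bbr^d\setminus\{0\}$, put
\[
n(z):=\nabla\|z\|_p=\frac{\sig_{\alpha_3}(z)}{\|z\|_p^{\alpha_3}},\qquad\text{so that}\quad \|n(z)\|_{p'}=1,\quad p':=\frac p{p-1}.
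\]
The \emph{slow variables} are $y_j:=\|x_j\|_p-r_j$ for $j\in\cN_2$, and the corresponding forces form the vector $f:=(f_j(y_j))_{j\in\cN_2}$. Define
\begin{gather*}
P_i(z):=\frac{\hat\psi_i}{1+q}\|z\|_p^{1+q},\qquad P:=\sum_{i\in\cN_1}P_i(x_i),\qquad W:=\sum_{j\in\cN_2}\int_0^{y_j}f_j(s)\,ds,\\
h:=\Big(\frac12|v|^2+P\Big)^{1/2},\qquad \cE:=h^2+W.
\end{gather*}
Up to an additive constant, $\cE$ is the energy of \cite{S-A}. Each $P_i$ is $C^1$, strictly convex and superlinear on $\bbr^d$. Hence $\nabla P_i$ is a homeomorphism of $\bbr^d$, and $\|\nabla P_i(z)\|_{p'}=\hat\psi_i\|z\|_p^q$. By $(\cH3)$ and the identity $1+q=2/(2-\alpha)$, we have on $\Omega$
\begin{equation}\label{sizes}
|f|\asymp|y|^\theta,\qquad f_j(y_j)y_j\asymp|y_j|^{1+\theta},\qquad W\asymp|y|^{1+\theta},\qquad |x_i|\leq CP^{1-\alpha/2}\quad(i\in\cN_1).
\end{equation}

The friction is $A(x,v):=\nabla_vR(x,v)$, where
\[
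(1+\alpha)R(x,v):=\frac{\kappa_f}{2N}\sum_{i,l=1}^N\phi_f(\|x_i-x_l\|_p)\|v_i-v_l\|_{1+\alpha}^{1+\alpha}+\sum_{i\in\cN_1}(\gamma_i-\gamma_i^*)\|v_i\|_{1+\alpha}^{1+\alpha}.
\]
For $g\in\bbr^{\cN_2}$, let $B_xg\in\bbr^{dN}$ have components $0$ on $\cN_1$ and $g_jn(x_j)$ on $\cN_2$. On $\Omega$, system \eqref{model} gives
\begin{equation}\label{sys}
\dot x=v,\qquad \dot v=-A(x,v)-\nabla P(x)-B_xf,\qquad \dot y=B_x^{\top}v.
\end{equation}
The rest configurations form the compact set
\[
\Sigma:=\{\xi:\ \xi_i=0\ (i\in\cN_1),\ \|\xi_j\|_p=r_j\ (j\in\cN_2)\}.
\]
We define $\pi:\Omega\to\Sigma$ by $\pi(x)_j:=r_jx_j/\|x_j\|_p$ for $j\in\cN_2$. Note that $B_x=B_{\pi(x)}$. Finally, we set
\[
m:=\frac\theta\alpha,\qquad \nu:=\frac\theta q=m(2-\alpha),\qquad \cK_\eps:=\{(x,v):\ x\in\Omega,\ \cE\leq\eps\}.
\]

\subsection{Freezing or creeping}\label{sec:3.2}
We begin with the dissipation that the connection provides.

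\begin{lemma}\label{L3.1}
For $x\in\Omega$ and $v\neq w$,
\begin{equation}\label{mono}
|A(x,v)|\leq C|v|^\alpha,\qquad \big(A(x,v)-A(x,w)\big)\cdot(v-w)\geq c\,(|v|+|w|)^{\alpha-1}|v-w|^2.
\end{equation}
Every admissible solution satisfies $\dot\cE\leq-c|v|^{1+\alpha}$ and $\cE(t)\to0$. For small $\eps$, every maximal solution starting in $\cK_\eps$ is global and stays in $\cK_\eps$.
\end{lemma}

\begin{proof}
The first bound is clear. For real $a,b\in[-M,M]$, one has $(\sig_\alpha a-\sig_\alpha b)(a-b)\geq\alpha M^{\alpha-1}(a-b)^2$. With $z=v-w$, the scalar product in \eqref{mono} is therefore at least $c(|v|+|w|)^{\alpha-1}$ times
\[
\sum_{i,l}\phi_f(\|x_i-x_l\|_p)|z_i-z_l|^2+\sum_{i\in\cN_1}|z_i|^2.
\]
This quadratic form is positive definite by $(\cH4)$, and uniformly so because $\Omega$ is compact. This proves \eqref{mono}.

By \eqref{sys}, $\dot\cE=-A(x,v)\cdot v\leq-c|v|^{1+\alpha}$. An admissible solution is thus bounded and Lipschitz in time, and $\dot v$ is uniformly continuous. Lemma~\ref{L2.2} gives first $v\to0$ and then $\dot v\to0$. Hence $\nabla P\to0$ and $f\to0$, so $\cE\to0$. The last assertion holds because $P+W$ has a positive minimum on $\partial\Omega$.
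\end{proof}

Next we construct a function $\ell$ that bounds the distance which the system can still cover by inertia. It is built from a power of the energy and a cross term, as in \cite{B-B}.

\begin{lemma}[Stopping distance]\label{L3.2}
There is a continuous function $\ell\asymp h^{2-\alpha}$ of $((x_i)_{i\in\cN_1},v)$ that is differentiable along every admissible solution and satisfies
\begin{equation}\label{ell}
\dot\ell+|\dot y|\leq-h+C_0|y|^m.
\end{equation}
The constants do not depend on the solution.
\end{lemma}

\begin{proof}
By \eqref{sizes}--\eqref{mono}, $\frac d{dt}h^2\leq-c|v|^{1+\alpha}+C|y|^\theta h$. Since $|v|\leq\sqrt2\,h$, it follows that
\[
\frac d{dt}h^{3-\alpha}\leq-c|v|^2+C|y|^\theta h^{2-\alpha}.
\]
Euler's identity for $P$ and Young's inequality give
\[
\frac d{dt}\sum_{i\in\cN_1}x_i\cdot v_i\leq|v|^2+CP^{1-\alpha/2}|v|^\alpha-(1+q)P\leq C|v|^2-P.
\]
Also $|x_i\cdot v_i|\leq Ch^{3-\alpha}$ for $i\in\cN_1$. For a large constant $M$, the function $\Lambda:=Mh^{3-\alpha}+\sum_{i\in\cN_1}x_i\cdot v_i$ therefore satisfies
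\[
\Lambda\asymp h^{3-\alpha},\qquad \dot\Lambda\leq-h^2+C|y|^\theta h^{2-\alpha}.
\]
Wherever $h>0$, we obtain
\[
\frac d{dt}\Lambda^{\frac{2-\alpha}{3-\alpha}}\leq-ch+C|y|^\theta h^{1-\alpha}\leq-\frac c2h+C|y|^m.
\]
As $|\dot y|\leq Ch$, a large multiple $\ell$ of $\Lambda^{(2-\alpha)/(3-\alpha)}$ satisfies \eqref{ell} at these times.

If $h(t_0)=0$, then $v=O(|t-t_0|)$ and $x_i=O(|t-t_0|^2)$ for $i\in\cN_1$. Hence $\ell=O(|t-t_0|^{2-\alpha})$. So $\dot\ell(t_0)=0$ and $\dot y(t_0)=0$, and \eqref{ell} holds at $t_0$ as well.
\end{proof}

Inequality \eqref{ell} yields an absorbing region and an invariant region.

\begin{lemma}\label{L3.3}
Let $\theta\geq\alpha$. There are $\eps_0,C>0$ such that every solution starting in $\cK_{\eps_0}$ has the following properties.
\begin{enumerate}
\item For $t\geq1$, we have $h\leq C|y|^m$ and $|\dot y|\leq C|y|$. Consequently, either $\cE\equiv0$ on $[1,\infty)$, or $y$ has no zero on $[1,\infty)$.
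\item If $|y(0)|>\ell(0)$, then $y$ has no zero on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $m\geq1$ and $\nu>1$. We take $\eps_0$ small enough for Lemma~\ref{L3.1} to apply.

\smallskip
\noindent$\bullet$ (Proof of (1)): Let $G:=\ell-b|y|^\nu$. Since $\ell\asymp h^{2-\alpha}$, we can fix $b$ so large that $G>0$ implies $C_0|y|^m\leq h/2$. Reduce $\eps_0$ so that $b\nu|y|^{\nu-1}\leq1$ on $\cK_{\eps_0}$. Wherever $G>0$,
\[
\dot G\leq\dot\ell+|\dot y|\leq-\frac h2\leq-cG^{\frac1{2-\alpha}}.
\]
We have $G(0)\leq C\eps_0^{1-\alpha/2}$. For small $\eps_0$, Lemma~\ref{L2.1} thus gives $G\leq0$ on $[1,\infty)$. There $h\leq C|y|^m$, and so $|\dot y|\leq Ch\leq C|y|$. The alternative follows from Gronwall's inequality.

\smallskip
\noindent$\bullet$ (Proof of (2)): Now let $G:=|y|-\ell$. Wherever $G>0$, \eqref{ell} gives
\[
\dot G\geq h-C_0(G+\ell)^m\geq h-Ch^\nu-CG^m.
\]
For small $\eps_0$, we have $Ch^\nu\leq h$, and hence $\dot G\geq-CG$. Therefore $|y(t)|\geq G(t)\geq G(0)e^{-Ct}>0$.
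\end{proof}

To describe the slow motion, we pin the successful pursuers and apply constant forces to the failing ones. For $\xi\in\Sigma$ and $g\in\bbr^{\cN_2}$, define
\begin{equation}\label{Q}
Q_\xi(g):=\max\big\{B_\xi g\cdot u-R(\xi,u):\ u\in\bbr^{dN},\ u_i=0\text{ for }i\in\cN_1\big\}.
\end{equation}

\begin{lemma}\label{L3.4}
The maximizer $u_\xi(g)$ in \eqref{Q} is unique. It is continuous in $(\xi,g)$, and it is locally Lipschitz and positively homogeneous of degree $1/\alpha$ in $g$. The function $Q_\xi$ is $C^1$ and strictly convex, with
\begin{equation}\label{gradQ}
\nabla Q_\xi(g)=B_\xi^\top u_\xi(g),\qquad g\cdot\nabla Q_\xi(g)\asymp|g|^{1+1/\alpha}
\end{equation}
uniformly in $\xi$. Moreover,
\begin{equation}\label{share}
\begin{aligned}
A_j(\xi,u_\xi(g))&=g_jn(\xi_j),&&j\in\cN_2,\\
A_i(\xi,u_\xi(g))&=-\frac1{N_1}\sum_{j\in\cN_2}g_jn(\xi_j),&&i\in\cN_1.
\end{aligned}
\end{equation}
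\end{lemma}

\begin{proof}
By \eqref{mono}, $R(\xi,\cdot)$ is strictly convex and superlinear. So the maximizer $u$ is unique, and it is characterized by the first line of \eqref{share}. This gives homogeneity. Together with \eqref{mono}, it also gives $|u|\asymp|g|^{1/\alpha}$. Boundedness and uniqueness imply continuity in $(\xi,g)$. The formula for $\nabla Q_\xi$ is the usual one for a Legendre transform, and $g\cdot\nabla Q_\xi(g)=A(\xi,u)\cdot u\asymp|u|^{1+\alpha}$.

If $g\neq g'$, then the maximizers $u,u'$ differ, and
\[
(g-g')\cdot\big(\nabla Q_\xi(g)-\nabla Q_\xi(g')\big)=B_\xi(g-g')\cdot(u-u')=\big(A(\xi,u)-A(\xi,u')\big)\cdot(u-u').
\]
By \eqref{mono}, this yields both strict convexity and the local Lipschitz bound.

Finally, $\xi_i=u_i=0$ on $\cN_1$, so $A_i(\xi,u)$ is the same for all $i\in\cN_1$. The flocking forces sum to zero and the direct damping vanishes, so $\sum_{l=1}^NA_l(\xi,u)=0$. This proves the second line of \eqref{share}.
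\end{proof}

The next lemma shows that solutions follow this static balance at every late time. Lemma~\ref{L3.3} alone would allow fast oscillations as large as the slow drift. We exclude them by rescaling and classifying the bounded entire solutions of the limit system.

\begin{lemma}[Quasi-static law]\label{L3.5}
Let $\theta\geq\alpha$ and $\eta>0$. There is $\eps\in(0,\eps_0]$ such that every solution starting in $\cK_\eps$ satisfies, for all $t\geq2$ and $i\in\cN_1$,
\begin{equation}\label{slave}
|v+u_{\pi(x)}(f)|\leq\eta|y|^m,\qquad \Big|\nabla P_i(x_i)+\frac1{N_1}\sum_{j\in\cN_2}f_j(y_j)n(x_j)\Big|\leq\eta|y|^\theta.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then there are solutions $(x^n,v^n)$ with initial energies tending to zero, and times $t_n\geq2$ at which \eqref{slave} fails. We have $y^n(t_n)\neq0$, since otherwise all terms in \eqref{slave} vanish by Lemma~\ref{L3.3}(1).

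\smallskip
\noindent$\bullet$ (Rescaling): Put $\delta_n:=|y^n(t_n)|^m\to0$. For $t=t_n+\delta_n^{1-\alpha}s$, define
\[
V^n(s):=\delta_n^{-1}v^n(t),\qquad X_i^n(s):=\delta_n^{\alpha-2}x_i^n(t)\quad(i\in\cN_1).
\]
Since $q(2-\alpha)=\alpha$, system \eqref{sys} becomes
\[
(X_i^n)'=V_i^n,\qquad (V^n)'=-A(x^n,V^n)-\nabla P(X^n)-B_{x^n}(\delta_n^{-\alpha}f^n).
\]
Fix a bounded interval of $s$. For large $n$, the corresponding times satisfy $t\geq1$, and the bound $|\dot y|\leq C|y|$ gives
\[
y^n(t)=y^n(t_n)+o(|y^n(t_n)|)
\]
uniformly on that interval. The bound $h\leq C|y|^m$ then shows that $|X^n|+|V^n|\leq C$ there for large $n$, with $C$ independent of the interval.

Pass to a subsequence along which $x^n(t_n)\to\xi\in\Sigma$ and $y^n(t_n)/|y^n(t_n)|\to e$. Then $x^n\to\xi$ locally uniformly in $s$. By $(\cH3)$, also $\delta_n^{-\alpha}f^n\to g:=(k_j\sig_\theta e_j)_j$ locally uniformly. By the Arzel\`a--Ascoli theorem, a further subsequence of $(X^n,V^n)$ converges locally uniformly to a solution of
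\[
X_i'=V_i\quad(i\in\cN_1),\qquad V'=-A(\xi,V)-\nabla P(X)-B_\xi g
\]
that is defined and bounded on all of $\bbr$.

\smallskip
\noindent$\bullet$ (The limit is constant): Define $\bar V$ and $\bar X$ by
\[
\bar V:=-u_\xi(g),\qquad \nabla P_i(\bar X_i)=-\frac1{N_1}\sum_{j\in\cN_2}g_jn(\xi_j).
\]
Since $A$ is odd in the velocity, \eqref{share} gives
\begin{equation}\label{limit}
V'=-\big(A(\xi,V)-A(\xi,\bar V)\big)-\big(\nabla P(X)-\nabla P(\bar X)\big).
\end{equation}
Consider the relative energy
\[
\mathcal D:=\frac12|V-\bar V|^2+P(X)-P(\bar X)-\nabla P(\bar X)\cdot(X-\bar X).
\]
It is nonnegative and vanishes only at $(\bar X,\bar V)$. Using $\bar V_i=0$ on $\cN_1$, the boundedness of $V$, and \eqref{mono}, we find
\[
\mathcal D'=-\big(A(\xi,V)-A(\xi,\bar V)\big)\cdot(V-\bar V)\leq-c|V-\bar V|^2.
\]
As $\mathcal D$ is bounded, $|V-\bar V|^2$ is integrable on $\bbr$. Lemma~\ref{L2.2}, applied backward in time, gives $V\to\bar V$ and then $V'\to0$ as $s\to-\infty$. By \eqref{limit}, $\nabla P(X)\to\nabla P(\bar X)$, and so $X\to\bar X$. Thus $\mathcal D$ is nonnegative, nonincreasing, and tends to zero at $-\infty$. It follows that $(X,V)\equiv(\bar X,\bar V)$.

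\smallskip
In particular, $(X^n(0),V^n(0))\to(\bar X,\bar V)$. By the homogeneity and continuity of $u$ and $\nabla P_i$, the two left-hand sides of \eqref{slave} at time $t_n$ are $o(\delta_n)$ and $o(\delta_n^\alpha)$, respectively. This contradicts the choice of $t_n$.
\end{proof}

From now on we write $F(y):=(k_j\sig_\theta y_j)_{j\in\cN_2}$ for the leading part of $f$.

\begin{theorem}[Freezing or creeping]\label{T3.1}
Assume $(\cH)$ with $\theta\geq\alpha$. Every admissible solution converges to $(\xi,0)$ for some $\xi\in\Sigma$. If it does not freeze, then $y(t)\neq0$ for large $t$, and as $t\to\infty$,
\begin{align}
\dot y&=-\nabla Q_\xi(F(y))+o(|y|^m),\label{slow}\\
\nabla P_i(x_i)&=-\frac1{N_1}\sum_{j\in\cN_2}F_j(y)\,n(\xi_j)+o(|y|^\theta),\qquad i\in\cN_1.\label{force}
\end{align}
In this case, for large $t$,
\begin{equation}\label{rate}
|y(t)|\asymp t^{-\frac\alpha{\theta-\alpha}}\quad\text{if }\theta>\alpha,\qquad -\log|y(t)|\asymp t\quad\text{if }\theta=\alpha.
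\end{equation}
Furthermore, for small $\eps$, every solution starting in $\cK_\eps$ satisfies
\begin{equation}\label{length}
\int_0^\infty|v|\,dt\leq C\big(\eps^{\frac12}+\eps^{\frac1{1+\theta}}\big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{L3.1} and a shift of time, we may assume that the solution starts in $\cK_\eps$ with $\eps$ small. The interval $[0,2]$ contributes at most $C\eps^{1/2}$ to \eqref{length}. If $\cE\equiv0$ on $[1,\infty)$, there is nothing more to prove.

Otherwise $y\neq0$ on $[1,\infty)$, by Lemma~\ref{L3.3}. For $t\geq2$, Lemma~\ref{L3.5} gives
\[
\dot W=f\cdot B_x^\top v=-f\cdot\nabla Q_{\pi(x)}(f)+O(\eta|y|^{\theta+m}).
\]
For a small fixed $\eta$, \eqref{gradQ} then yields $-\dot W\asymp|y|^{\theta+m}$. Hence $w:=W^{1/(1+\theta)}\asymp|y|$ satisfies
\[
-\dot w\asymp w^m\qquad(t\geq2),
\]
with constants independent of the solution. Integration gives \eqref{rate}. Moreover, $|v|\leq Cw^m\leq-C\dot w$, which proves \eqref{length}. Thus $x$ converges, and its limit lies in $\Sigma$ because $\cE\to0$.

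Applying Lemma~\ref{L3.5} after later shifts of time, we see that \eqref{slave} holds eventually for every $\eta>0$. Since $x\to\xi$ and $f=F(y)+o(|y|^\theta)$, the homogeneity and continuity of $u$ give \eqref{slow} and \eqref{force}.
\end{proof}

Creeping occurs whenever Lemma~\ref{L3.3}(2) applies. Freezing also occurs, if the $N_2$ initial distances are tuned to the other data.

\begin{proposition}\label{P3.1}
Assume $(\cH)$ with $\theta\geq\alpha$. Let $\xi\in\Sigma$, and prescribe sufficiently small $(x_i(0))_{i\in\cN_1}$ and $v(0)$. Then there is $z\in\bbr^{\cN_2}$ such that some admissible solution with these data and with $x_j(0)=(1+z_j/r_j)\xi_j$, $j\in\cN_2$, freezes.
\end{proposition}

\begin{proof}
Fix a small $\delta>0$ such that $W\leq\eps_0/2$ for $|y|\leq\delta$. Assume that $h(0)^2\leq\eps_0/2$ and $\ell(0)<\delta$. Then all data with $|z|\leq\delta$ lie in $\cK_{\eps_0}$. Cut off the vector field outside a neighborhood of $\cK_{\eps_0}$, and approximate it uniformly by a sequence of smooth bounded fields. Let $Y_n(t,z)$ be the value of $y$ at time $t$ for the $n$-th field, so that $Y_n(0,z)=z$.

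As $n\to\infty$, any sequence of these approximate solutions has a subsequence that converges uniformly on $[0,1]$ to a solution of the cut-off system. This limit stays in $\cK_{\eps_0}$ and hence solves \eqref{model}. By Lemma~\ref{L3.3}(2), it follows that $Y_n\neq0$ on $[0,1]\times\{|z|=\delta\}$ for large $n$. Homotopy invariance of the Brouwer degree gives $z_n$ with $|z_n|<\delta$ and $Y_n(1,z_n)=0$. A limit of the corresponding solutions has $y(1)=0$, and it freezes by Lemma~\ref{L3.3}(1).
\end{proof}

\subsection{Finite-time tracking failure}\label{sec:3.3}
In this subsection $\theta\geq\alpha$. By \eqref{force}, a creeping solution displaces every successful pursuer unless the forces $F_j(y)n(\xi_j)$ cancel. When $N_2>d$, some directions of $y$ always give cancellation. We therefore first determine which directions the dynamics can select.

\begin{lemma}\label{L3.6}
Consider an admissible solution that creeps to $(\xi,0)$. Every limit point $e$ of $y/|y|$ satisfies
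\begin{equation}\label{eigen}
\nabla Q_\xi(F(e))=\lambda e\qquad\text{for some }\lambda>0.
\end{equation}
\end{lemma}

\begin{proof}
Write $Q=Q_\xi$. By Lemma~\ref{L3.4}, its Legendre transform $Q^*$ is $C^1$, positive away from the origin, and homogeneous of degree $1+\alpha$, with $\nabla Q^*=(\nabla Q)^{-1}$. For $y\neq0$, let
\[
I(y):=\frac1{1+\theta}\log\big(F(y)\cdot y\big)-\frac1{1+\alpha}\log Q^*(y).
\]
This is the logarithm of a Rayleigh quotient. For $\theta=\alpha$, its monotonicity along the unperturbed version of \eqref{slow} is a case of the results of Hynd and Lindgren \cite{H-L}. The function $I$ is $C^1$ and homogeneous of degree zero. For fixed $\xi$, $R(\xi,\cdot)$ is a finite combination of powers of absolute values of linear forms. So $Q$, $Q^*$ and $I$ are definable, and $I$ has finitely many critical values by Proposition~\ref{P2.1}.

Given $y\neq0$, put $g:=F(y)$, and choose $\lambda>0$ so that $g^*:=\nabla Q^*(\lambda y)$ satisfies $g^*\cdot y=g\cdot y$. Euler's identity gives
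\[
\nabla I(y)=\frac{g-g^*}{g\cdot y}.
\]
The vector $\nabla Q(g^*)=\lambda y$ is orthogonal to $g-g^*$. Hence
\[
D(y):=\nabla I(y)\cdot\nabla Q(g)=\frac{(g-g^*)\cdot\big(\nabla Q(g)-\nabla Q(g^*)\big)}{g\cdot y}\geq0.
\]
If $D(y)=0$, then $g=g^*$ by strict convexity. In that case $\nabla I(y)=0$ and $\nabla Q(F(y))=\lambda y$.

Along the solution, let $e=y/|y|$, and introduce the time $\tau$ by $d\tau=|y|^{m-1}dt$. Since $|\dot y|\leq C|y|^m$ for large $t$, both $e$ and $\log|y|$ are Lipschitz in $\tau$. As $y\to0$, this also shows that $\tau\to\infty$. By \eqref{slow} and homogeneity,
\[
\frac d{d\tau}I(e)=-D(e)+o(1).
\]
Lemma~\ref{L2.3}, applied on the unit sphere, gives $D(e)\to0$. This proves \eqref{eigen}.
\end{proof}

\begin{definition}\label{D3.1}
A configuration $\xi\in\Sigma$ is \emph{balanced} if some unit vector $e$ satisfies both \eqref{eigen} and $\sum_{j\in\cN_2}F_j(e)n(\xi_j)=0$. The set of balanced configurations is denoted by $\cB$.
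\end{definition}

\begin{theorem}[Exact order of the tracking error]\label{T3.2}
Assume $(\cH)$ with $\theta\geq\alpha$, and let an admissible solution creep to $(\xi,0)$ with $\xi\notin\cB$. Then no pursuer tracks in finite time, and $|x_i(t)|\asymp|y(t)|^{\nu}$ for every $i\in\cN_1$ and all large $t$. In particular,
\begin{equation}\label{main}
|x_i(t)|\asymp t^{-\frac{\theta(2-\alpha)}{\theta-\alpha}}\quad\text{if }\theta>\alpha,\qquad -\log|x_i(t)|\asymp t\quad\text{if }\theta=\alpha.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{L3.6}, the continuous function $e\mapsto\sum_jF_j(e)n(\xi_j)$ has no zero on the compact set of limit points of $y/|y|$. Hence $|\sum_jF_j(y)n(\xi_j)|\asymp|y|^\theta$ for large $t$. Now \eqref{force} gives $|x_i|^q\asymp|y|^\theta$, and \eqref{main} follows from \eqref{rate}. The pursuers in $\cN_2$ stay away from their evaders by \eqref{box}.
\end{proof}

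With one failing pursuer, $\cB$ is empty and the constant can be computed.

\begin{corollary}\label{C3.1}
Assume $(\cH)$ with $\cN_2=\{j\}$ and $\theta=1$. Every admissible solution either freezes or satisfies, for each $i\in\cN_1$,
\[
\lim_{t\to\infty}t^{\frac{2-\alpha}{1-\alpha}}\|x_i(t)\|_p=(N_1\hat\psi_i)^{-\frac{2-\alpha}\alpha}\left(\frac{\alpha\,a^{1/\alpha}}{(1-\alpha)\,k_j\,b}\right)^{\frac{2-\alpha}{1-\alpha}},
\]
where $a:=\kappa_fN_1\phi_f(r_j)/N>0$, $b:=\|n(\xi_j)\|_{1+1/\alpha}^{1+1/\alpha}$, and $\xi$ is the limit of $x$.
\end{corollary}

\begin{proof}
Condition $(\cH4)$ gives $a>0$. The first line of \eqref{share} reads $a\sig_\alpha(u_j)=g\,n(\xi_j)$, so $Q_\xi'(g)=a^{-1/\alpha}b\sig_{1/\alpha}(g)$. By \eqref{slow},
\[
\frac d{dt}(k_j|y|)^{-\frac{1-\alpha}\alpha}\longrightarrow\frac{1-\alpha}\alpha\,k_j\,a^{-1/\alpha}b.
\]
Taking the $\ell^{p'}$-norm in \eqref{force} gives $N_1\hat\psi_i\|x_i\|_p^q=(1+o(1))k_j|y|$. These two relations yield the formula.
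\end{proof}

We next show that balanced configurations are rare. Let $\sigma$ be the distribution of $\pi(x)$ when $x$ is uniformly distributed in $\Omega$. It is the product of the normalized cone measures on the $\ell^p$-spheres of radii $r_j$. Note that $\Sigma$, $\sigma$ and $Q_\xi$ do not depend on the stiffness vector $k=(k_j)_{j\in\cN_2}$.

\begin{lemma}\label{L3.7}
The set $\cB$ is closed. If $N_2\leq d$, then $\sigma(\cB)=0$ for every $k$. For arbitrary $N_2$ and $d$, with the remaining parameters fixed, $\sigma(\cB)=0$ for Lebesgue-almost every $k\in(0,\infty)^{\cN_2}$.
\end{lemma}

\begin{proof}
In \eqref{eigen} we have $\lambda=|\nabla Q_\xi(F(e))|$, which is positive and continuous in $(\xi,k,e)$. Since the unit sphere is compact, the set of pairs $(\xi,k)$ for which $\xi$ is balanced is closed in $\Sigma\times(0,\infty)^{\cN_2}$.

If $\pi(x)\in\cB$, then the vectors $\sig_{\alpha_3}(x_j)$, $j\in\cN_2$, are linearly dependent. For $N_2\leq d$, the dependent $N_2$-tuples in $\bbr^d$ form a null set. So does their image under the locally Lipschitz map $\sig_{1/\alpha_3}$. Hence $\sigma(\cB)=0$.

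For the last assertion, by Fubini's theorem it suffices to fix $\xi$ and show that it is balanced only for a null set of $k$. Let $e$ be as in Definition~\ref{D3.1}, let $S$ be its support, and put $\omega:=F(e)/|F(e)|$. Then $\omega$ is a unit vector in
\[
E_S:=\Big\{g\in\bbr^{\cN_2}:\ g_j=0\text{ for }j\notin S,\ \sum_{j\in S}g_jn(\xi_j)=0\Big\},\qquad \dim E_S\leq|S|-1.
\]
By \eqref{eigen}, $e$ is a positive multiple of $\nabla Q_\xi(\omega)$. Since $k_j=F_j(e)/\sig_\theta(e_j)$ on $S$, there is $s>0$ such that
\[
\partial_jQ_\xi(\omega)\neq0,\qquad k_j=\frac{s\,\omega_j}{\sig_\theta\big(\partial_jQ_\xi(\omega)\big)}\qquad\text{for all }j\in S.
\]
The pairs $(s,\omega)$ with $s>0$, $\omega$ a unit vector of $E_S$, and nonzero denominators form a manifold of dimension at most $|S|-1$. On this manifold the right-hand side is locally Lipschitz, by Lemma~\ref{L3.4}. Hence $(k_j)_{j\in S}$ lies in a null subset of $\bbr^S$ that depends only on $\xi$ and $S$. A union over the finitely many $S$ completes the proof.
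\end{proof}

Every admissible solution eventually enters each of the sets $\cK_\eps$. The following theorem describes most of the points of these sets.

\begin{theorem}[Typical failure of finite-time tracking]\label{T3.3}
Assume $(\cH)$ with $\theta\geq\alpha$, and let $\eps$ be small.
\begin{enumerate}
\item The data in $\cK_\eps$ from which some solution freezes lie in a set of volume at most
\[
C\eps^{N_2\left(\frac1{1+q}-\frac1{1+\theta}\right)}\operatorname{vol}(\cK_\eps).
\]
The exponent is positive, and it equals $N_2(1-\alpha)/2$ for $\theta=1$.
\item Suppose that $N_2\leq d$, or that $k$ lies outside the null set of Lemma~\ref{L3.7}. Then there are relatively open sets $\mathcal T_\eps\subset\cK_\eps$ with
\[
\lim_{\eps\to0}\frac{\operatorname{vol}(\mathcal T_\eps)}{\operatorname{vol}(\cK_\eps)}=1
\]
such that, for every solution starting in $\mathcal T_\eps$, no pursuer tracks in finite time and \eqref{main} holds for all $i\in\cN_1$.
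\end{enumerate}
\end{theorem}

\begin{proof}
Use the coordinates $\zeta=((x_i)_{i\in\cN_1},v)$, $y$ and $\xi=\pi(x)$. In these coordinates, Lebesgue measure is a constant multiple of
\[
\prod_{j\in\cN_2}(r_j+y_j)^{d-1}\,d\zeta\,dy\,d\sigma(\xi),
\]
and the density is bounded above and below on $\Omega$. Let $\mu(\eps)$ be the volume of $\{\zeta:h^2\leq\eps\}$. By the homogeneity of $h$, we have $\mu(\eps)=C\mu(\eps/2)$.

\smallskip
\noindent$\bullet$ (Proof of (1)): The set $\cK_\eps$ contains $\{h^2\leq\eps/2,\ W\leq\eps/2\}$, so
\[
\operatorname{vol}(\cK_\eps)\geq c\,\mu(\eps)\,\eps^{\frac{N_2}{1+\theta}}.
\]
By Lemma~\ref{L3.3}(2), a freezing solution must start in $\mathcal C_\eps:=\cK_\eps\cap\{|y|\leq\ell\}$. On this set, $|y|\leq Ch^{2-\alpha}\leq C\eps^{1/(1+q)}$. Hence
\[
\operatorname{vol}(\mathcal C_\eps)\leq C\mu(\eps)\,\eps^{\frac{N_2}{1+q}}.
\]
Dividing the two estimates gives (1). The exponent is positive because $q<\alpha\leq\theta$.

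\smallskip
\noindent$\bullet$ (Proof of (2)): We have $|\frac d{dt}\pi(x)|\leq C|v|$. By \eqref{length}, there are numbers $\delta(\eps)\to0$ such that the limit of any solution starting in $\cK_\eps$ lies within $\delta(\eps)$ of $\pi(x(0))$. Define
\[
\mathcal T_\eps:=\big\{(x,v)\in\cK_\eps:\ |y|>\ell,\ \operatorname{dist}(\pi(x),\cB)>\delta(\eps)\big\},
\]
where the distance to the empty set is infinite. Every solution starting in $\mathcal T_\eps$ creeps to an unbalanced configuration, so Theorem~\ref{T3.2} applies.

The energy does not depend on the coordinate $\xi$. Thus $\pi(x)$ has distribution $\sigma$ under the uniform measure on $\cK_\eps$, and
\[
1-\frac{\operatorname{vol}(\mathcal T_\eps)}{\operatorname{vol}(\cK_\eps)}\leq\frac{\operatorname{vol}(\mathcal C_\eps)}{\operatorname{vol}(\cK_\eps)}+\sigma\big\{\operatorname{dist}(\cdot,\cB)\leq\delta(\eps)\big\}.
\]
The first term tends to zero by the proof of (1). The second tends to $\sigma(\cB)=0$, because $\cB$ is closed.
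\end{proof}

\begin{remark}\label{R3.3}
(1) Let $N_2=1$. Suppose that initially all successful pursuers coincide with their evaders, all relative velocities vanish, and the failing pair is slightly off its rest distance. Then $\ell(0)=0<|y(0)|$, so every solution creeps and satisfies \eqref{main}. Exact tracking that has already been achieved is thus lost.

(2) The hypothesis $\xi\notin\cB$ cannot be dropped from Theorem~\ref{T3.2}. Let $\cN_1=\{1\}$, $\cN_2=\{2,3\}$ and $\psi_2=\psi_3$, with $r_2=r_3$. The vector field is tangent to the subspace $x_1=v_1=0$, $(x_3,v_3)=-(x_2,v_2)$, so there are solutions lying in it. Those that start at rest with small $y\neq0$ creep, although $x_1\equiv0$.
\end{remark}

\subsection{Finite-time tracking success}\label{sec:3.4}
It remains to treat $\theta<\alpha$. We adapt the Lyapunov function of \cite{B-B} and \cite[Theorem 3.2]{Shi}, with a cross term suited to spheres of equilibria.

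\begin{theorem}\label{T3.4}
Assume $(\cH)$ with $\theta<\alpha$. Every admissible solution freezes, within a time bounded in terms of $\cE(0)$ and the parameters. In particular, all pursuers in $\cN_1$ track in finite time.
\end{theorem}

\begin{proof}
Here the constants may depend on an upper bound for $\cE(0)$. Let $a:=\max\{q,\theta\}<\alpha$, and define $Z_i:=x_i$ on $\cN_1$ and $Z_j:=y_jx_j$ on $\cN_2$. By \eqref{sizes} and the compactness of $\Omega$, we have $|\dot Z|\leq C|v|$ and $|Z|^{1+a}\leq C(P+W)$. Moreover,
\[
Z\cdot(\nabla P+B_xf)=(1+q)P+\sum_{j\in\cN_2}f_j(y_j)y_j\|x_j\|_p\geq c(P+W).
\]
Since $a<\alpha<1$, we can choose $\delta>0$ such that
\begin{equation}\label{delta}
1+\alpha+2\delta\leq\min\Big\{2,\ \alpha+\frac\alpha a\Big\},\qquad 1+\delta\leq\frac12+\frac1{1+a}.
\end{equation}
Young's inequality and the boundedness of $v$ give
\[
\frac d{dt}(Z\cdot v)\leq C|v|^2+C|Z||v|^\alpha-c(P+W)\leq C|v|^{1+\alpha+2\delta}-c\,\cE.
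\]
We also have $|Z\cdot v|\leq C\cE^{1+\delta}$, and Lemma~\ref{L3.1} gives $\frac d{dt}\cE^{1+\delta}\leq-c|v|^{1+\alpha+2\delta}$. For large $M$, the function $G:=M\cE^{1+\delta}+Z\cdot v$ therefore satisfies
\[
G\asymp\cE^{1+\delta},\qquad \dot G\leq-c\,\cE\leq-cG^{\frac1{1+\delta}}.
\]
Lemma~\ref{L2.1} completes the proof.
\end{proof}

\begin{remark}[The smooth model]\label{R3.4}
Take $\alpha_1=\alpha_2=\alpha_3=1$, $\beta=0$ and $\theta=1$, and keep the other conditions in $(\cH)$. The proof of Lemma~\ref{L3.1} is unchanged. In the last proof we now have $a=\alpha=1$, and \eqref{delta} holds with $\delta=0$. The same estimates give $G\asymp\cE$ and $\dot G\leq-cG$. Thus all tracking errors in $\cN_1$ decay exponentially along every admissible solution. In the nonsmooth model with $\theta=1$, the solutions of Theorem~\ref{T3.3}(2) have errors of exact order $t^{-(2-\alpha)/(1-\alpha)}$.
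\end{remark}

\section{Conclusion}\label{sec:4}

The separation assumption in \cite{S-A} cannot simply be removed. Under $(\cH)$ with $\theta\geq\alpha$, a failing pair that is still moving keeps loading the successful pursuers, and \eqref{force} gives the load to leading order. When $N_2\leq d$, or for almost all stiffnesses, this prevents finite-time tracking for most data of low energy. For $\theta>\alpha$, the exponent of the remaining error depends neither on the strength of the coupling nor on the velocity gains. Finite-time tracking is restored, with no separation, by giving the failing pairs a restoring force of order $\theta<\alpha$.

Three questions are left open. First, Theorem~\ref{T3.3} concerns relative volume at low energy, and we have not proved that the freezing data form a null set. Second, when the limit is balanced, \eqref{force} may give only an upper bound for the tracking error. Third, our framework does not cover $\alpha_1\neq\alpha_2$, or restoring forces that vanish on a whole interval, as in the example in \cite[Remark 3.2]{S-A}.

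\end{document}
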